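\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Local Sweeps Are Optimal for Rank Aggregation\\ from Sparse Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ranking in the Bradley-Terry-Luce model when the scores are random and the data are too sparse to estimate them consistently. On sparse random graphs, we prove that belief propagation computes the posterior of a typical score to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ sweeps. This holds for every bounded score distribution, every average degree and every fixed number of comparisons per edge, including one. Unlike community detection, this problem therefore has no regime in which global computation outperforms local updates. For Gaussian and other strongly log-concave score distributions, we prove a sharp locality bound at every node of every graph. In both settings, a number of local rounds independent of the number of items solves the `top $K$ in top $M$' problem to within $\epsilon$ of the best possible, whenever $K$ is a fixed fraction of the items.
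\end{abstract}

\section{Introduction}

Many rankings rest on very little data per item. A typical player on a game server has met a handful of opponents, and a typical submission in a peer-graded course has been compared with a handful of others. The comparison graph then has bounded average degree and need not be connected. No method can recover the scores accurately. The meaningful question is how close an algorithm can come to the best ranking that the data allow.

Borkar, Karamchandani and Mirani \cite{BKM} approached rank aggregation in the Bradley-Terry-Luce (BTL) model through local updates. They solve a Laplacian system for the log-weights by the randomized Kaczmarz method. Their guarantees require a connected graph and logarithmically many comparisons per edge, and they depend on the spectral gap. Their experiments, in which the graph is independent of the scores, show that the true top $K$ items enter the estimated top $M$ well before the weights settle. They close by asking for effective schemes when the sampled edges are few and do not connect the items.

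We show that, for random scores, a bounded number of local rounds is as good as any procedure whatsoever, up to an arbitrarily small error.

\begin{itemize}
\item On sparse Erd\H{o}s-R\'enyi graphs, and on other graphs that look locally like Galton-Watson trees, the beliefs obtained after $r$ sweeps of message passing are within $Ce^{-cr}$ of the exact posterior marginals (Theorem~\ref{thm:sparse}). The score distribution is arbitrary on a bounded interval, so the posterior need not be log-concave or unimodal. There is no condition on the signal strength.
\item If the score density is $\alpha$-strongly log-concave, all comparisons beyond distance $r$ from an item improve its mean square error by at most $1/(\alpha(r+1))$ (Theorem~\ref{thm:all}). This holds for every graph and all comparison counts, and the constant is sharp.
\end{itemize}

The first result comes from playing two facts against each other. Whoever wins a comparison, its likelihood couples the two scores positively, so all posterior covariances are nonnegative. On the other hand, data cannot increase the expected variance of the sum of the scores. Hence the posterior covariances are summable at every signal strength. We turn this into a contraction near the optimal estimate. We then reveal the comparisons gradually and show that the local estimate never leaves the region of contraction.

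\subsection{Related work}

Most guarantees for the BTL model concern regimes in which the estimation error vanishes. On Erd\H{o}s-R\'enyi graphs of at least logarithmic degree, optimal rates and top-$K$ results are given in \cite{NOS,CFMW,CGZ}. General graphs are treated through effective resistance in \cite{HOS,Chen}, and through algebraic connectivity in \cite{YM}; see also \cite{HLX}. Kaczmarz methods for ranking are developed further in \cite{JKNS}. These works do not identify an optimal procedure when each item has boundedly many comparisons. In a noiseless setting, \cite{EPP} shows that random initial values make edge averaging fast on every graph.

The algorithm that we analyze is not new. Message passing underlies TrueSkill \cite{HMG}, and Cantwell and Moore \cite{CM} proposed belief propagation for ranking on sparse graphs, including under the BTL model. Theirs is the closest earlier work. We know of no previous proof that the method is optimal for general score distributions.

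The standard route to such a proof is \emph{boundary irrelevance}: on a tree, revealing the true values at a distant level should not help to estimate the root. For the symmetric two-community model, this was established in stages \cite{MNS,ACGP,YP}. It is not a general phenomenon. Local algorithms can be strictly suboptimal on sparse random graphs, both for finding a planted community \cite{Mon} and for group synchronization \cite{AM}. The latter paper also proves that local algorithms are nearly optimal on amenable graphs, given a little side information.

Our tools come from the study of ferromagnets. We use the FKG inequality \cite{FKG,KR} and Newman's covariance inequality \cite{New}. Choosing a sphere on which summable correlations are small follows Simon \cite{Sim}. Positivity of correlations was used to exclude glassy behavior in the random field Ising model in \cite{KRZ,Cha}.

\section{The problem and the algorithm}

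The $N$ items are the nodes of a simple graph $\G=(\V,\Ed)$, and $d_i$ is the degree of $i$. Item $i$ has weight $e^{v_i}$. The scores $v_i$ are independent with a known law $\mu$, and are independent of $\G$. The endpoints of an edge $\{i,j\}$ are compared $k_{ij}$ times. Given the scores, the comparisons are independent, and $i$ wins each with probability $\sigma(v_i-v_j)$, where $\sigma(x)=1/(1+e^{-x})$. If $i$ wins $n_{ij}$ of them, the likelihood of the edge is $\psi_{ij}(v_i-v_j)$, where
\[
\psi_{ij}(x)=\sigma(x)^{n_{ij}}\sigma(-x)^{k_{ij}-n_{ij}} .
\]
This function is positive and log-concave for every outcome.

Let $S_r(i)$ be the set of nodes at distance exactly $r$ from $i$. Let $\Ed_r(i)$ be the set of edges with an endpoint at distance less than $r$ from $i$. We consider three conditional laws of $v_i$, always given the graph:
\begin{itemize}
\item the \emph{local} law $\nu_i^r$, given the outcomes on $\Ed_r(i)$;
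\item the \emph{posterior} $\pi_i$, given all outcomes;
\item the \emph{assisted} law $\gamma_i^r$, given the outcomes on $\Ed_r(i)$ and the scores on $S_r(i)$.
\end{itemize}
Once the scores on $S_r(i)$ are known, the remaining outcomes carry no further information on $v_i$. Therefore
\begin{equation}\label{eq:tower}
\pi_i=\E[\gamma_i^r\mid\text{all outcomes}],\qquad
\nu_i^r=\E[\gamma_i^r\mid\text{outcomes on }\Ed_r(i)].
\end{equation}

Belief propagation keeps a probability measure $m_{i\to j}$ on each directed edge, initially $m^0_{i\to j}=\mu$. One \emph{sweep} computes
\begin{align}
m^{r+1}_{i\to j}(dx)&\ \propto\ \mu(dx)\prod_{l\sim i,\ l\ne j}\int\psi_{il}(x-y)\,m^r_{l\to i}(dy),\label{eq:bp}\\
\hat\pi^{r+1}_i(dx)&\ \propto\ \mu(dx)\prod_{l\sim i}\int\psi_{il}(x-y)\,m^r_{l\to i}(dy).\nonumber
\end{align}
As in the Kaczmarz scheme of \cite{BKM}, a node communicates only with its neighbors. A sweep takes $O(N+|\Ed|)$ operations on functions of one variable. If $\Ed_r(i)$ is a tree, induction on $r$ gives $\hat\pi_i^r=\nu_i^r$.

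By the \emph{sparse setting} we mean the following assumptions.
\begin{enumerate}
\item[(A1)] The law $\mu$ is supported in $[0,B]$, where $b=e^B>1$ is the dynamic range of the weights. Every edge carries $k\ge1$ comparisons. Both $\mu$ and $k$ are fixed.
\item[(A2)] The graphs $\G_N$, deterministic or random, satisfy $\sup_N N^{-1}\E\sum_i d_i^3<\infty$. For every $r$, the $r$-neighborhood of a uniformly chosen node converges in law to that of the root in a Galton-Watson tree $\mathcal T$. The root of $\mathcal T$ has $D$ children, with $\E D>0$. Every other node has $j$ children with probability $(j+1)P(D=j+1)/\E D$.
\end{enumerate}
Condition (A2) holds for Erd\H{o}s-R\'enyi graphs with edge probability $\lambda/N$, for any $\lambda>0$. It holds for random regular graphs of fixed degree, and for regular graphs of fixed degree and growing girth. It also holds if each edge of an arbitrary $d$-regular graph, with $d\to\infty$, is sampled with probability $\lambda/d$.

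In the sparse setting, $C$ and $c$ denote positive constants that depend only on $b$, $k$, the law of $D$ and the moment bound in (A2). On $[-B,B]$ we have
\begin{equation}\label{eq:psi}
(1+b)^{-k}\le\psi_{ij}\le1,\qquad |\psi_{ij}'|+|\psi_{ij}''|\le C .
\end{equation}

\section{Convergence of the algorithm}

We first collect the correlation inequalities that we need. `Increasing' means nondecreasing in each coordinate, and all expectations are assumed to exist.

\begin{lemma}\label{lem:corr}
Let $P(dv)\propto\prod_{\{i,j\}}\psi_{ij}(v_i-v_j)\prod_i\mu_i(dv_i)$ be a probability measure on finitely many real variables, with each $\psi_{ij}$ positive and log-concave. Let $S$ be a set of indices.
\begin{enumerate}
\item[(a)] If $f,g$ are increasing, then $\Cov(f,g)\ge0$, and $\E[f\mid v_S]$ is increasing in $v_S$.
\item[(b)] If $f,g$ are increasing, both terms on the right of
\[
\Cov(f,g)=\E\,\Cov(f,g\mid v_S)+\Cov\big(\E[f\mid v_S],\E[g\mid v_S]\big)
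\]
are nonnegative.
\item[(c)] If $f$ is $a_i$-Lipschitz and $g$ is $a_i'$-Lipschitz in each $v_i$, then
\[
|\Cov(f,g)|\le\sum_{i,j}a_ia_j'\Cov(v_i,v_j).
\]
\item[(d)] Reweighting $P$ by a function of $v_i$ with values in $[\kappa,1]$ multiplies $\Cov(v_i,v_j)$ by a factor between $\kappa^2$ and $\kappa^{-2}$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. The next theorem is the core of the paper. It says that, on the limit tree, the iteration started from no information and the iteration started from the true scores merge exponentially fast.

\begin{theorem}\label{thm:tree}
In the sparse setting, place the model on $\mathcal T$, with root $o$. Then for all $r\ge1$,
\[
\E\,\TV(\gamma_o^r,\nu_o^r)\le Ce^{-cr}.
\]
\end{theorem}

\begin{proof}
Until the last step we work on a \emph{branch}, that is, a tree distributed as the subtree below a child of the root of $\mathcal T$. All nodes of a branch have the same offspring law, which has a finite second moment by (A2). Call its root $o$, its $\ell$-th level $S_\ell$, and the number of children of a node $D_j$.

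We introduce a parameter $q\in[0,1]$. Outcomes are generated on all edges, but each edge is independently \emph{visible} with probability $q$. Only visible outcomes are observed, so an invisible edge has likelihood factor $1$. Let $\nu^r$ and $\gamma^r$ be the local and assisted laws of $v_o$ in this model. Let $\Cov_r$ denote covariance given the tree, the visible edges and their outcomes, and the scores on $S_r$.

For laws $P,Q$ on $[0,B]$ with distribution functions $F_P,F_Q$, put
\[
W(P,Q)=\int_0^B|F_P-F_Q|,\qquad \|P-Q\|^2=\int_0^B(F_P-F_Q)^2 .
\]
Then $W(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$. Define
\[
w_r(q)=\E\,W(\gamma^r,\nu^r),\qquad g_r(q)=\E\|\gamma^r-\nu^r\|^2 .
\]
Since $|F_P-F_Q|\le1$, and by the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:wg}
g_r(q)\le w_r(q)\le\sqrt{B\,g_r(q)} .
\end{equation}
We establish three claims. Their constants do not depend on $q$ or $r$.

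\medskip\noindent
$\bullet$ \textit{Claim 1: $\displaystyle\E\sum_{\ell<r}\sum_{j\in S_\ell}(1+D_j)\Cov_r(v_o,v_j)\le C$.}

\smallskip\noindent\textit{Proof.}
We use the finite graphs. Make each edge of $\G_N$ visible with probability $q$, and let $\mathcal D$ consist of the graph, the visible edges and their outcomes. The degrees $d_i$ count all edges. The scores are independent of the graph, so the law of total variance gives
\begin{equation}\label{eq:sum}
\E\sum_{a}\sum_{i\sim a}\sum_j d_j\Cov(v_i,v_j\mid\mathcal D)
=\E\Var\Big(\sum_i d_iv_i\Bigm|\mathcal D\Big)
\le\Var(\mu)\,\E\sum_i d_i^2\le CN .
\end{equation}
By Lemma~\ref{lem:corr}(a), every term on the left is nonnegative, so we may discard terms.

Keep only the nodes $a$ whose $(r+1)$-neighborhood is a tree. For $i\sim a$, consider the subtree below $i$, and keep only the nodes $j$ in its levels $0,\dots,r-1$. For these nodes $d_j=1+D_j$. Now condition also on all scores outside these levels. By Lemma~\ref{lem:corr}(b), this can only decrease the expected covariance of $v_i$ and $v_j$.

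The resulting conditional law is the one that defines $\Cov_r$ on the subtree, reweighted by $\psi_{ia}(v_i-v_a)$. As $v_a$ is fixed, this factor is a function of $v_i$ alone. By \eqref{eq:psi} and Lemma~\ref{lem:corr}(d), removing it changes the covariance by a bounded factor.

Divide \eqref{eq:sum} by $N$ and let $N\to\infty$. By (A2), the subtrees around a uniformly chosen $a$ become $D$ independent branches. Fatou's lemma shows that $\E D$ times the expression in the claim is at most $C$. \hfill$\diamond$

\medskip\noindent
$\bullet$ \textit{Claim 2: If $q\le q'$, then $g_r(q')\le g_r(q)+C(q'-q)$.}

\smallskip\noindent\textit{Proof.}
Let $\delta_{v_o}$ be the point mass at the true score. Both $\nu^r$ and $\gamma^r$ are conditional expectations of it, with respect to nested $\sigma$-fields. Hence
\[
g_r(q)=\E\|\delta_{v_o}-\nu^r\|^2-\E\|\delta_{v_o}-\gamma^r\|^2 .
\]
The first term is nonincreasing in $q$, because more outcomes are observed. It suffices to show that the second decreases at a bounded rate.

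Fix the tree down to level $r$. For an edge $e$, let $\gamma^{+e}$ and $\gamma^{-e}$ be the assisted laws with $e$ made visible and invisible, respectively. We differentiate the product measure on the set of visible edges, and use orthogonality of conditional expectations again. This gives
\[
-\frac{d}{dq}\E\|\delta_{v_o}-\gamma^r\|^2
=\sum_e\E\|\gamma^{+e}-\gamma^{-e}\|^2
\le\sum_e\E\,W(\gamma^{+e},\gamma^{-e}).
\]
Let $e=\{p,j\}$. Switching $e$ from its actual state reweights the conditional law of the scores by $\phi=\psi_{pj}(v_p-v_j)^{\pm1}$. This changes the mean of $f(v_o)$ by $\Cov_r(f(v_o),\phi)$ divided by the conditional mean of $\phi$. By \eqref{eq:psi} and Lemma~\ref{lem:corr}(c),
\[
W(\gamma^{+e},\gamma^{-e})\le C\big(\Cov_r(v_o,v_p)+\Cov_r(v_o,v_j)\big).
\]
A node $j$ lies on at most $1+D_j$ edges, and the nodes of $S_r$ contribute zero. Sum over $e$, integrate from $q$ to $q'$, average over the tree and apply Claim 1. \hfill$\diamond$

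\medskip\noindent
$\bullet$ \textit{Claim 3: There are constants $L$ and $\eta>0$ such that, for all $r>L$,}
\[
\bar w:=\max_{1\le\ell\le L}w_{r-\ell}(q)\le\eta
\quad\Longrightarrow\quad w_r(q)\le\bar w/2 .
\]

\smallskip\noindent\textit{Proof.}
Fix $1\le\ell<r$. For $j\in S_\ell$, let $p(j)$ be its parent. Let $\nu_j$ and $\gamma_j$ be the local and assisted laws of $v_j$ computed within the subtree below $j$, to depth $r-\ell$. Put $\omega_j=W(\gamma_j,\nu_j)$. Given the tree down to level $\ell$, the $\omega_j$ are independent with mean $w_{r-\ell}(q)$.

Consider the joint law of the scores on levels $0,\dots,\ell-1$, with and without assistance from $S_r$. The subtree below $j$ enters through a single factor, which is a function of $v_{p(j)}$. The unassisted law is therefore the assisted law reweighted by $\exp\sum_jh_j(v_{p(j)})$, where
\[
h_j(x)=\log\frac{\int\psi_{p(j)j}(x-y)\,\nu_j(dy)}{\int\psi_{p(j)j}(x-y)\,\gamma_j(dy)} .
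\]
By \eqref{eq:psi} and the dual form of $W$,
\begin{equation}\label{eq:h}
|h_j|+|h_j'|\le C\omega_j\le CB\qquad\text{on }[0,B].
\end{equation}

Let $f$ be $1$-Lipschitz. For $t\in[0,1]^{S_\ell}$, let $\Phi(t)$ be the mean of $f(v_o)$ under the assisted law reweighted by $\exp\sum_jt_jh_j(v_{p(j)})$. Let $e_j$ be the $j$-th unit vector. By \eqref{eq:h} and Lemma~\ref{lem:corr}(c),
\[
|\Phi(e_j)-\Phi(0)|\le C\big|\Cov_r\big(f(v_o),e^{h_j(v_{p(j)})}\big)\big|
\le C\omega_j\Cov_r(v_o,v_{p(j)}).
\]
The derivative $\partial_j\partial_{j'}\Phi$ is the joint third central moment of $f$, $h_j$ and $h_{j'}$ under the reweighted law. Its absolute value is thus at most $C\omega_j\omega_{j'}$.

Raise the coordinates of $t$ from $0$ to $1$ one at a time. The increment due to $j$ differs from $\Phi(e_j)-\Phi(0)$ by at most $C\sum_{j'\ne j}\omega_j\omega_{j'}$. Taking the supremum over $f$, we obtain
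\begin{equation}\label{eq:expand}
W(\gamma^r,\nu^r)\le C\sum_{j\in S_\ell}\omega_j\Cov_r(v_o,v_{p(j)})
+C\sum_{j\ne j'}\omega_j\omega_{j'} .
\end{equation}

To take the expectation of the first sum, let $Z_j$ be the covariance of $v_o$ and $v_{p(j)}$ under the assisted law with the factor from $j$ deleted. By Lemma~\ref{lem:corr}(d), $Z_j$ and $\Cov_r(v_o,v_{p(j)})$ agree up to a bounded factor. Moreover, $Z_j$ involves neither the subtree below $j$ nor the outcomes on $\{p(j),j\}$. So it is independent of $\omega_j$, given the tree down to level $\ell$. Now \eqref{eq:expand} yields
\[
w_r(q)\le Cs_\ell\,w_{r-\ell}(q)+C\,\E|S_\ell|^2\,w_{r-\ell}(q)^2,
\qquad s_\ell:=\E\sum_{p\in S_{\ell-1}}D_p\Cov_r(v_o,v_p),
\]
where $C$ does not depend on $\ell$.

Claim 1 bounds $s_1+\dots+s_L$ by a constant independent of $L$. Hence, for a large constant $L$ and each $q$ and $r>L$, some $\ell\le L$ has $Cs_\ell\le1/4$. Choose $\eta$ so that $C\eta\max_{\ell\le L}\E|S_\ell|^2\le1/4$. \hfill$\diamond$

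\medskip
We now combine the claims. Call $q$ \emph{good} if $\limsup_rw_r(q)<\eta$. By Claim 3, if $q$ is good then $w_r(q)$ tends to zero exponentially fast. The value $q=0$ is good, since then $\gamma^r=\nu^r=\mu$ for $r\ge1$. If $q$ is good and $q'\ge q$, then \eqref{eq:wg} and Claim 2 give
\[
\limsup_r w_r(q')\le\sqrt{BC(q'-q)} .
\]
So $q'$ is good whenever $q'-q\le\eta^2/(2BC)$. This step size does not depend on $q$, and a bounded number of steps reaches $q=1$. The constants in the decay at each step are determined by those at the previous step. Thus $w_r(1)\le Ce^{-cr}$.

Finally, return to $\mathcal T$, whose root carries $D$ independent branches. As in Claim 3 with $\ell=1$, the law $\nu_o^r$ is $\gamma_o^r$ reweighted by $e^H$, where $\sup|H|\le C\sum_{j\sim o}\omega_j$. Such a reweighting moves a law by at most $\sup|H|$ in total variation, as one sees by differentiating along $e^{tH}$. Hence
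\[
\E\,\TV(\gamma_o^r,\nu_o^r)\le C\,\E[D]\,w_{r-1}(1)\le Ce^{-cr}. \qedhere
\]
\end{proof}

\section{Error Analysis}

We now compare local estimates with the exact posterior on the finite graph. Our main result is the following.

\begin{theorem}\label{thm:sparse}
In the sparse setting, the beliefs after $r\ge1$ sweeps satisfy
\[
\limsup_{N\to\infty}\ \frac1N\sum_{i=1}^N\E\,\TV(\hat\pi_i^r,\pi_i)\le Ce^{-cr}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tower} and convexity, $\E\,\TV(\nu_i^r,\pi_i)\le\E\,\TV(\nu_i^r,\gamma_i^r)$. Given the graph, the right side is a bounded function of the $r$-neighborhood of $i$. By (A2), its average over $i$ converges to the quantity bounded in Theorem~\ref{thm:tree}. Also $\hat\pi_i^r=\nu_i^r$ unless this neighborhood contains a cycle, and the expected fraction of such nodes tends to zero.
\end{proof}

For strongly log-concave scores, we can drop every assumption on the graph and on the numbers $k_{ij}$. The estimate here is $\nu_i^r$ itself. Node $i$ obtains it by $r$ rounds of communication, followed by integration against a log-concave density on its neighborhood.

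\begin{theorem}\label{thm:all}
Let $\mu$ have density $e^{-V}$ on $\mathbb R$, where $V$ is twice continuously differentiable and $V''\ge\alpha>0$. For every graph, all $k_{ij}$, every node $o$, every $r\ge1$ and every $1$-Lipschitz $f$,
\[
\E\Big(\int f\,d\nu_o^r-\int f\,d\pi_o\Big)^2\le\frac1{\alpha(r+1)} .
\]
For each $\alpha$ and $r$, the right side cannot be replaced by a smaller number.
\end{theorem}

The left side equals the excess mean square error of the local estimate of $f(v_o)$ over the optimal one.

\begin{proof}
Write $S_\ell=S_\ell(o)$. If $S_r$ is empty, then $\nu_o^r=\pi_o$. Otherwise, fix the outcomes on $\Ed_r(o)$ and work under the resulting law of the scores within distance $r$ of $o$. Let $\Sigma$ be the sum of these scores, and let $u_\ell=\E[v_o\mid v_{S_\ell}]$.

\medskip\noindent
$\bullet$ \textit{Claim 1: $(r+1)\Var(u_r)\le\Cov(v_o,\Sigma)$.}

\smallskip\noindent\textit{Proof.}
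Let $t>0$ and $\ell\ge1$, and consider the scores at distance less than $\ell$. Compare their law given $v_{S_\ell}=z+t\mathbf 1$, shifted down by $t$, with their law given $v_{S_\ell}=z$. The likelihood depends only on differences, so the density ratio is proportional to $\prod_ie^{V(v_i)-V(v_i+t)}$. This is decreasing, because $V$ is convex. Lemma~\ref{lem:corr}(a) gives
\[
u_\ell(z+te_i)\le u_\ell(z+t\mathbf 1)\le u_\ell(z)+t\qquad(i\in S_\ell).
\]
Thus $\sum_{i\in S_\ell}v_i-u_\ell$ is increasing. This also holds for $\ell=0$.

The set $S_\ell$ separates $o$ from $S_r$, so $\E[u_\ell\mid v_{S_r}]=u_r$. Summing over $0\le\ell\le r$ and conditioning on $v_{S_r}$, we find that $\E[\Sigma\mid v_{S_r}]-(r+1)u_r$ is increasing. Its covariance with $u_r$ is therefore nonnegative. By Lemma~\ref{lem:corr}(b),
\[
(r+1)\Var(u_r)\le\Cov\big(u_r,\E[\Sigma\mid v_{S_r}]\big)\le\Cov(v_o,\Sigma).\tag*{$\diamond$}
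\]

\medskip\noindent
$\bullet$ \textit{Claim 2: $\Cov(v_o,\Sigma)\le1/\alpha$.}

\smallskip\noindent\textit{Proof.}
Integrate by parts in the direction $\mathbf 1$, along which the likelihood is constant. This gives $\E\sum_iV'(v_i)=0$ and $\E[v_o\sum_iV'(v_i)]=1$. The integrals exist because the likelihood is bounded and $(1+|x|)|V'|e^{-V}$ is integrable. The function $\sum_iV'(v_i)-\alpha\Sigma$ is increasing, so its covariance with $v_o$ is nonnegative. That is, $1-\alpha\Cov(v_o,\Sigma)\ge0$. \hfill$\diamond$

\medskip
Now put $F=\int f\,d\gamma_o^r$. Since $x\pm f(x)$ are increasing, so are $u_r\pm F$, and $\Cov(u_r+F,u_r-F)\ge0$. The two claims give
\[
\Var(F)\le\Var(u_r)\le\frac1{\alpha(r+1)} .
\]
Averaging over the outcomes bounds $\E(F-\int f\,d\nu_o^r)^2$. The stated inequality follows from \eqref{eq:tower} and Jensen's inequality.

For sharpness, let $\mu$ be Gaussian with variance $1/\alpha$, let $f(x)=x$, and let $o$ be an end of a path with $N>r$ nodes. As $k_{ij}\to\infty$, the outcomes reveal exactly the differences along the edges. By martingale convergence, the local and optimal mean square errors tend to $1/(\alpha(r+1))$ and $1/(\alpha N)$. Let $N\to\infty$.
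\end{proof}

We turn to the `top $K$ in top $M$' criterion of \cite{BKM}. Write $v_i$ as the $U_i$-quantile of $\mu$, with the $U_i$ independent and uniform on $[0,1]$. The true order is that of the $U_i$, so ties are broken at random. A \emph{shortlist} is a set of $M$ items chosen from the data. Its \emph{recall} is the expected fraction of the true top $K$ that it contains. Its \emph{regret} is the largest recall of any shortlist, with no limit on computation, minus its own. Put
\[
f_K(x)=P(U_i>1-K/N\mid v_i=x).
\]

\begin{corollary}\label{cor:top}
Let $K\ge\delta N$ for a fixed $\delta>0$, and let $M$ be arbitrary.
\begin{enumerate}
\item[(a)] In the sparse setting, the $M$ items with the largest values of $\int f_K\,d\hat\pi_i^r$ have regret at most $C\delta^{-1}e^{-cr}+o(1)$ as $N\to\infty$.
\item[(b)] In the setting of Theorem~\ref{thm:all}, the $M$ items with the largest values of $\int f_K\,d\nu_i^r$ have regret at most $C_\mu\delta^{-1}r^{-1/4}+2/\sqrt K$, on every graph. Here $C_\mu$ depends only on $\mu$.
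\end{enumerate}
\end{corollary}

\begin{proof}
The true top $K$ and the set $T=\{i:U_i>1-K/N\}$ are nested. Their symmetric difference has expected size $\E\big||T|-K\big|\le\sqrt K$. Let $z_i=\int f_K\,d\pi_i$. Every shortlist $A$ satisfies $\E|A\cap T|=\E\sum_{i\in A}z_i$. If $\hat A$ consists of the $M$ items with the largest estimates $\hat z_i$, then
\[
\sum_{i\in A}z_i-\sum_{i\in\hat A}z_i\le\sum_i|z_i-\hat z_i| .
\]
So the regret of $\hat A$ is at most $K^{-1}\sum_i\E|z_i-\hat z_i|+2/\sqrt K$. Since $0\le f_K\le1$, Theorem~\ref{thm:sparse} gives (a).

In (b), $f_K$ is the indicator of a half-line and $\mu$ has a bounded density. For $h>0$, there is a $(1/h)$-Lipschitz $f$ with $\int|f-f_K|\,d\mu\le C_\mu h$. Both $\nu_i^r$ and $\pi_i$ have expectation $\mu$, so Theorem~\ref{thm:all} gives
\[
\E|z_i-\hat z_i|\le2C_\mu h+\frac1{h\sqrt{\alpha(r+1)}} .
\]
Take $h=r^{-1/4}$.
\end{proof}

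The competitors in Corollary~\ref{cor:top} include the fully converged Kaczmarz solution, Rank Centrality and maximum likelihood, each with any regularization.

\section{Remarks and Extensions}

\begin{enumerate}
\item \textit{Randomized asynchronous updates:}

Suppose that at each step one uniformly chosen node recomputes its outgoing messages by \eqref{eq:bp}, and that beliefs are formed after $tN$ steps. Then Theorem~\ref{thm:sparse} holds with the bound $Ce^{-ct}$.

Indeed, as $N\to\infty$, the updates near a typical node become independent Poisson clocks of rate one on $\mathcal T$, run for time $t$. The belief at the root is the conditional law given the outcomes on a random subtree, which is independent of the scores and outcomes. This subtree contains the edges below a node at level $n$ if the $n$ non-root nodes on its path were updated in order towards the root. That event has probability $P(\mathrm{Poisson}(t)\ge n)$.

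The expected size of level $n$ is at most $C^n$. So the subtree is almost surely finite, and it contains $\Ed_r(o)$ except with probability at most $C^rP(\mathrm{Poisson}(t)<r)$. If $r$ is a small multiple of $t$, this is exponentially small in $t$. When the subtree contains $\Ed_r(o)$, the belief is a conditional expectation of $\gamma_o^r$ given data that determine $\nu_o^r$. Its expected distance from $\nu_o^r$ is then bounded by Theorem~\ref{thm:tree}, as is that of the posterior.

\item \textit{Other comparison models:}

The proofs use only that each outcome has a positive, smooth, log-concave probability as a function of the score difference. The upper bounds therefore also hold for the Thurstone model.

\item \textit{Arbitrary scores on arbitrary graphs:}

Here we can prove less. Under (A1), every graph and every $1$-Lipschitz $f$ satisfy
\begin{equation}\label{eq:genie}
\frac1N\sum_o\E\Big(\int f\,d\gamma_o^r-\int f\,d\pi_o\Big)^2
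\le\frac{kB\Var(\mu)}{r}\Big(\frac1N\sum_id_i^2\Big)^{1/2}.
\end{equation}
To see this, repeat Claim 1 of Theorem~\ref{thm:all} under the full posterior, for $1\le\ell\le r$. The derivative of $u_\ell$ in $v_i$ is the conditional covariance of $v_o$ with a function bounded by $kd_i$. Hence $kB\sum_{i\in S_\ell}d_iv_i-u_\ell$ is increasing, and the same argument gives $r\Var(u_r)\le kB\Cov(v_o,\sum_id_iv_i)$. Sum over $o$, then apply the Cauchy-Schwarz inequality and the law of total variance. Pass from $u_r$ to $f$ as before.

Thus, at bounded degree, the optimal average mean square error is determined to within $O(1/r)$ by the statistics of the $r$-neighborhoods. Suppose also that the graph can be cut into pieces of bounded size by deleting an arbitrarily small fraction of its edges, as for grids and planar graphs. Most nodes then keep their $r$-neighborhoods. Applying \eqref{eq:genie} to both the cut graph and the original one shows that estimating each piece separately is nearly optimal. For general expanders with short cycles, \eqref{eq:genie} does not supply an algorithm.
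\end{enumerate}

\section{Conclusions}

We have shown that local computation suffices for ranking from sparse BTL comparisons with random scores. On sparse random graphs, belief propagation approaches the exact posterior marginals at an exponential rate, whatever the bounded score distribution and the average degree. For strongly log-concave scores, locality holds on every graph, with a sharp bound. In both cases, the number of rounds needed for a nearly optimal shortlist does not grow with the number of items, and connectivity plays no role.

Some questions remain. We have not proved that local rules are optimal when the graph and the score distribution are both arbitrary. We have assumed that $\mu$ is known, and it would be useful to learn it from the same comparisons. Finally, our proof gives poor control of the constants in Theorem~\ref{thm:sparse} when $b$ or $k$ is large.

\appendix
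\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
We use the following form of the FKG inequality \cite{FKG,KR}. Suppose that a probability measure on $\mathbb R^n$ has a density $\rho$ with respect to a product measure, and that $\rho(x\vee y)\rho(x\wedge y)\ge\rho(x)\rho(y)$ for all $x,y$. Then increasing functions have nonnegative covariance.

(a) Since $\log\psi_{ij}$ is concave, each factor $\psi_{ij}(v_i-v_j)$ satisfies this lattice condition. So does their product, also when some coordinates are fixed. This gives the first assertion, both for $P$ and for its conditional laws.

Let $z'\ge z$. The law of the other coordinates given $v_S=z'$ has an increasing density with respect to their law given $v_S=z$, because $\psi_{ij}(x-z_j')/\psi_{ij}(x-z_j)$ is increasing in $x$. The FKG inequality, together with $f(\cdot,z')\ge f(\cdot,z)$, gives $\E[f\mid v_S=z']\ge\E[f\mid v_S=z]$.

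(b) The first term is nonnegative by the FKG inequality for the conditional law. The second is nonnegative by the two assertions of (a).

(c) Put $X=\sum_ia_iv_i$ and $Y=\sum_ia_i'v_i$. The functions $X\pm f$ and $Y\pm g$ are increasing. Hence
\[
0\le\Cov(X+f,Y-g)+\Cov(X-f,Y+g)=2\Cov(X,Y)-2\Cov(f,g).
\]
Replacing $g$ by $-g$ gives the other inequality.

(d) The function $u(x)=\E[v_j\mid v_i=x]$ is increasing and is unchanged by the reweighting. If $P_i$ is the law of $v_i$, then
\[
\Cov(v_i,v_j)=\frac12\iint(x-x')\big(u(x)-u(x')\big)\,P_i(dx)\,P_i(dx').
\]
The integrand is nonnegative, and the reweighting changes $P_i$ by a density between $\kappa$ and $1/\kappa$.
\end{proof}

\end{document}
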